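\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\nn}[1]{\|#1\|_{\bar 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Convergence of Adam in a Generic Basis:\\ A Proof of Gradient Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses that treat Adam as sign descent control the $\ell_1$ norm of the gradient. They give a dimension-free Euclidean rate when the gradients along the run are dense, meaning $\|\nabla F\|_1\asymp\sqrt d\,\|\nabla F\|_2$. This property has been measured and assumed. We prove it. Suppose that the Hessian of a smooth nonconvex loss has effective rank at most $r$ at each point, with eigenvectors that may vary freely. Then, in all but an exponentially small fraction of orthonormal bases, the gradient is dense at \emph{every} point of a ball of radius $R$, up to an error $O(LR\sqrt{r/d})$. For convex losses the error is $O(LRr/d)$. Both errors are optimal. It follows that minibatch Adam in such a basis has the sample complexity of SGD once $d\gtrsim rT^2$, where $T$ is the number of steps. The bound contains no logarithm, no $d$ and no $\epsilon$, allows $\epsilon=0$, and assumes nothing about the trajectory. We also treat single-sample Adam. For convex losses $d\gtrsim rT$ suffices, and this threshold is exact: below it, Adam makes its own gradient sparse and loses the rate, even in a random basis.
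\end{abstract}

\section{Introduction}

Given stochastic gradients $g_t$, Adam \cite{KB} performs the coordinatewise recursion
\begin{equation}\label{eq:adam}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
x_{t+1}=x_t-\gamma\frac{m_t}{\sqrt{v_t}+\epsilon}.
\end{equation}
In large models the dimension $d$ exceeds the number of steps $T$ by several orders of magnitude, and $\epsilon$ is meant to be negligible. A guarantee for this regime should depend on neither $d$ nor $\epsilon$.

After the counterexamples of Reddi et al.\ \cite{RKK}, D\'efossez et al.\ \cite{DBBU} proved a nonconvex rate of order $T^{-1/4}$, up to a logarithm and powers of $d$. Wang et al.\ \cite{Wang} removed the logarithm and posed the removal of $d$ as a problem. Li, Rakhlin and Jadbabaie \cite{LRJ} avoid $d$ but pay a power of $1/\epsilon$. Li, Dong and Lin \cite{LDL1,LDL2} proved the rate $\sqrt d\,T^{-1/4}$ in the $\ell_1$ norm. They observed that it matches the rate of SGD if gradients resemble Gaussian vectors. Peng et al.\ \cite{Peng} analyzed Adam as a sign-like method and stated a Euclidean rate without $d$ or $\epsilon$. Their statement rests on three conditions on the trajectory and on a lower bound for the size of the update. Table~\ref{tab} compares these results.

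\begin{table}[t]
\centering\small
\caption{Guarantees for Adam. The last two rows also require $d/r$ to be large.}\label{tab}
\begin{tabular}{lcccl}
\toprule
Reference & Norm & Factor in $d$ & Role of $\epsilon$ & Further hypotheses\\
\midrule
\cite{DBBU} & $\ell_2$ & $\mathrm{poly}(d)$ & $\log(1/\epsilon)$ & bounded gradients\\
\cite{Wang} & $\ell_2$ & $\mathrm{poly}(d)$ & none & $v_0>0$\\
\cite{LRJ} & $\ell_2$ & none & $\mathrm{poly}(1/\epsilon)$ & light-tailed noise\\
\cite{LDL2} & $\ell_1$ & $\sqrt d$ & $\epsilon\asymp\sigma/\sqrt d$ & \\
\cite{Peng} & $\ell_2$ & none & none & conditions on the trajectory\\
Corollary~\ref{cor:batch} & $\ell_2$ & none & none & effective rank $r$, generic basis, minibatches\\
Corollary~\ref{cor:single} & $\ell_2$ & none & logarithmic, $\epsilon=0$ allowed & effective rank $r$, generic basis\\
\bottomrule
\end{tabular}
\end{table}

The condition that removes the dimension is \emph{gradient density}. It appears in the analysis of signSGD \cite{BWAA} and has been measured repeatedly \cite{LDL1,LDL2,Peng}. To our knowledge, it has not been derived along a trajectory for a general class of nonconvex losses. It cannot hold in every basis, since a loss may depend on a single coordinate. The natural question is whether it holds in most bases. A fixed vector is dense in a random basis, but that does not answer the question. Adam's iterates depend on the basis, and so do all gradients after the first.

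We show that the answer depends on the spectrum of the Hessian. The relevant quantity is its effective rank $r$, which is small when most eigenvalues are close to zero. Spectra of this kind are a familiar observation in deep learning \cite{SBL}.

Our contributions are as follows.
\begin{itemize}
\item We prove that low effective rank forces gradient density in a generic basis, uniformly over a ball, with optimal error terms. The statement does not involve any algorithm.
\item We deduce dimension-free Euclidean rates for Adam that allow $\epsilon=0$. With minibatches, the result covers all fixed $\beta_1<\sqrt{\beta_2}$, $(L_0,L_1,q)$-smoothness and $p$-affine variance. This is the type of guarantee sought in \cite{Peng}, with no condition on the trajectory.
\item We show that a random basis alone is insufficient, and we locate the exact threshold in $d$ for convex losses.
\end{itemize}

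\section{Preliminary}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The normalized $\ell_1$ norm is
\[
\nn{z}=d^{-1/2}\|z\|_1,\qquad\text{so that}\qquad d^{-1/2}\|z\|\le\nn z\le\|z\|.
\]
Squares, roots, quotients and absolute values of vectors are coordinatewise, with $0/0=0$. The loss is $F(x)=\E f(x;\zeta)$, and $\Ball_R$ is the closed ball of radius $R$ around the initial point $x_1$. The letters $c,C$ denote positive absolute constants unless we say otherwise.

\subsection{Details of Adam}

Let $U$ be an orthogonal matrix. \emph{Adam in the basis $U$} is the recursion \eqref{eq:adam}, with $m_0=v_0=0$, applied to $z\mapsto F(x_1+Uz)$ from $z=0$. It receives $U^\top g_t$ and moves by
\[
x_{t+1}=x_t-\gamma Uu_t,\qquad u_t=\frac{m_t}{\sqrt{v_t}+\epsilon}.
\]
A \emph{random basis} is a Haar-distributed $U$, drawn once and independently of the loss and the samples. As in \cite{Peng}, there is no bias correction. Put $\ell=\gamma\sqrt d$. For $0\le\beta_1<\sqrt{\beta_2}<1$, Cauchy--Schwarz gives the standard bound (see \cite{Peng})
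\begin{equation}\label{eq:Gamma}
\|u_t\|_\infty\le\Gamma:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},
\qquad\text{hence}\qquad \|x_{t+1}-x_t\|\le\Gamma\ell .
\end{equation}
Here $\Gamma\ge1$, with equality when $\beta_1=\beta_2$.

\subsection{Assumptions and Conditions}

\textbf{Assumption A} [Bounded infimum]. $F\in C^2(\R^d)$ is bounded below. We normalize $\inf F=0$ and assume $F(x_1)\le\Delta$, where $\Delta>0$.

\medskip\noindent
\textbf{Assumption B} [$(L_0,L_1,q)$-smoothness]. Let $L(x)=L_0+L_1\|\nabla F(x)\|^q$, where $L_0>0$, $L_1\ge0$ and $0\le q\le1$. For all $x,y$,
\[
\|\nabla F(y)-\nabla F(x)\|\le L(x)\|y-x\|.
\]
When $L_1=0$ we write $L=L_0$ and call $F$ $L$-smooth.

\medskip\noindent
\textbf{Assumption C.1} [$p$-affine variance]. Sample gradients are unbiased, and for some $0\le p\le2$,
\[
\E\|\nabla f(x;\zeta)-\nabla F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^p .
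\]

\noindent
\textbf{Assumption C.2} [Bounded covariance]. Sample gradients are unbiased, and $\mathrm{Cov}(\nabla f(x;\zeta))\preceq\Sigma$ for a fixed matrix $\Sigma$ of trace $\sigma^2$.

\medskip\noindent
\textbf{Assumption D} [Effective rank]. For some $1\le r\le d$ and all $x$, $\|\nabla^2F(x)\|_*\le rL(x)$.

\medskip
Assumptions B and C.1 are those of \cite{Peng}. Assumption C.2 is a basis-free form of the usual coordinatewise variance bound.

Assumption D always holds with $r=d$. It is used in zeroth-order optimization \cite{YYFL,ZO}. It is a pointwise bound, so the curved directions need not lie near a common subspace. As an example, take a network $k^{-1/2}\sum_{i\le k}\pm\phi(\ip{w_i}{z})$ with $|\phi'|,|\phi''|\le1$, inputs $\|z\|\le1$ and logistic loss. The Hessian in $(w_i)$ has operator norm at most $2$ and nuclear norm at most $1+\sqrt k$. One may therefore take $L=2$ and $r/d\le k^{-1/2}$.

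Peng et al.\ \cite{Peng} impose three further conditions. Their Condition~1 compares the mean and the root mean square of $\|\nabla F(x_t)\|$ over time. Their Condition~2 asks that the coordinates of $|u_t|$ be i.i.d. Their Condition~3 is density: $\|\nabla F(x_t)\|\le C_1\nn{\nabla F(x_t)}$ with $C_1$ independent of $d$. We prove a form of Condition~3 and do not need the other two.

\section{Main Result}

Throughout, $\alpha=2$ in general, and one may take $\alpha=1$ when $F$ is convex and $L$-smooth. Let $\kappa_d=\E\nn\theta$ for $\theta$ uniform on the unit sphere. Then $\kappa_d\ge\sqrt{2/\pi}$, and $\kappa_d\to\sqrt{2/\pi}$ as $d\to\infty$.

\begin{theorem}[All gradients are dense]\label{thm:dense}
Let $F\in C^2(\R^d)$ be $L$-smooth and satisfy Assumption D. Let $R>0$ and $0<\delta\le1$. With probability at least $1-8e^{-c\delta^2d}$, a random basis $U$ satisfies, for all $x\in\Ball_R$ simultaneously,
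\begin{equation}\label{eq:dense}
\Big|\nn{U^\top\nabla F(x)}-\kappa_d\|\nabla F(x)\|\Big|
\le\delta\|\nabla F(x)\|+CLR\Big(\frac r{\delta^2d}\Big)^{1/\alpha}.
\end{equation}
In particular, with probability at least $1-8e^{-cd}$,
\begin{equation}\label{eq:dense2}
\nn{U^\top\nabla F(x)}\ge\tfrac12\|\nabla F(x)\|-CLR\,(r/d)^{1/\alpha}\qquad\text{for all }x\in\Ball_R .
\end{equation}
\end{theorem}

For fixed $\delta$, the error term cannot be improved in either case.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $L,R>0$, $1\le r\le d$, $0<\delta<1$ and $\alpha\in\{1,2\}$. There is an $L$-smooth $F$ that is bounded below, satisfies Assumption D, is convex if $\alpha=1$, and has the following property. For \emph{every} basis $U$, some $x\in\Ball_R$ satisfies
\[
\|\nabla F(x)\|\ge c\,\delta LR\,(r/d)^{1/\alpha}
\qquad\text{and}\qquad
\nn{U^\top\nabla F(x)}\le(\delta+d^{-1/2})\|\nabla F(x)\|.
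\]
\end{proposition}

We now turn to Adam. For a target accuracy $\omega$, put $L_\omega=L_0+L_1\omega^q$ and $\sigma_\omega^2=\sigma_0^2+\sigma_1^2\omega^p$. Fix a number $\bar L$ with $\bar L\ge L_0+L_1(2\bar L\Delta)^{q/2}$. One exists because $q<2$, and we take $\bar L=L$ when $L_1=0$.

\begin{corollary}[Adam with fixed $\beta_1,\beta_2$]\label{cor:batch}
Fix $0\le\beta_1<\sqrt{\beta_2}<1$. There are constants $c_\beta,C_\beta$, depending only on $\beta_1,\beta_2$, for which the following holds. Suppose that Assumptions A, B, C.1 and D hold, that $0<\omega^2\le L_\omega\Delta$, and that
\begin{equation}\label{eq:threshold}
d\ge C_\beta\,r\,\big(\bar L\Delta/\omega^2\big)^\alpha .
\end{equation}
Run Adam with minibatches of $b$ independent samples, where
\[
\gamma=\frac{c_\beta\,\omega}{L_\omega\sqrt d},\qquad
T=\Big\lceil\frac{L_\omega\Delta}{c_\beta\,\omega^2}\Big\rceil,\qquad
b=1+\Big\lfloor\frac{\sigma_\omega^2}{c_\beta^2\,\omega^2}\Big\rfloor,\qquad
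0\le\epsilon\le\frac\omega{\sqrt d}.
\]
Then, in every basis outside a set of Haar measure at most $8e^{-cd}$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|\le C_\beta\,\omega .
\]
The number of samples is $O\big(L_\omega\Delta\,\omega^{-2}+L_\omega\Delta\,\sigma_\omega^2\,\omega^{-4}\big)$.
\end{corollary}

Minibatches can be replaced by a long second-moment memory.

\begin{corollary}[Adam with one sample per step]\label{cor:single}
Let $F$ be $L$-smooth and let Assumptions A, C.2 and D hold. Put $S^2=\sigma^2+L\Delta$. Let $T\ge2$, $0\le\beta_1<1$, $\beta_2=1-1/T$ and $0\le\epsilon\le S/\sqrt d$. Choose a finite $\Lambda$ and the learning rate by
\[
\Lambda\ge1+\E\log\Big(1+\frac{S^2}{d\epsilon^2+\|g_1\|^2/T}\Big),
\qquad \gamma=\frac{\Delta}{S\Lambda\sqrt{dT}} .
\]
If $d\ge rT^{3\alpha/4}$, then Adam in a random basis satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(x_t)\|\le C_{\beta_1}\frac{S\sqrt\Lambda}{T^{1/4}} .
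\]
The expectation includes the basis, and $C_{\beta_1}$ depends only on $\beta_1$.
\end{corollary}

If $\E\log(1+S/\|g_1\|)=O(\log T)$, a single choice $\Lambda=O(\log T)$ works for every $\epsilon$ in this range, including $0$. For $\epsilon=S/\sqrt d$ one can take $\Lambda=2$.

The last result shows that a requirement such as \eqref{eq:threshold} is forced by the dynamics.

\begin{theorem}[Below the threshold]\label{thm:lower}
Fix $0\le\beta_1<\sqrt{\beta_2}<1$ and $0<\delta<1$. There is $Q_0=Q_0(\beta_1,\beta_2,\delta)$ with the following property. Let $1\le r\le d$, and suppose that
\[
Q:=\frac rd\cdot\frac{L\Delta}{\omega^2}\quad\text{satisfies}\quad Q_0\le Q\le d .
\]
Let $T$ be as in Corollary~\ref{cor:batch} with $L_1=0$, and let $\gamma>0$ be at most the learning rate given there. Then some convex $L$-smooth loss satisfying Assumptions A and D behaves as follows. With probability at least $1-\delta$ over a random basis, Adam with exact gradients and $\epsilon=0$ has
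\[
\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|\ge\omega\,Q^{\frac1{2\Gamma^2}-\delta}.
\]
\end{theorem}

We draw four conclusions.

\medskip\noindent
\textbf{Finding 1.} Density comes from the loss and the basis, whatever the optimizer. When the gradient is large compared with the error term, \eqref{eq:dense} shows that the constant $C_1$ of Condition~3 is close to the Gaussian value $\sqrt{\pi/2}$. Since the estimate is uniform, it turns the $\ell_1$ guarantee of any method that stays in $\Ball_R$ into a Euclidean guarantee.

\medskip\noindent
\textbf{Finding 2.} For $L_1=\sigma_1=0$, Corollary~\ref{cor:batch} gives the sample complexity of SGD up to a constant. That complexity is minimax optimal over smooth losses \cite{ACDFSW}. When $d$ is too small for \eqref{eq:threshold}, one can run Adam with accuracy $\omega/\sqrt d$ and use Lemma~\ref{lem:sign} with $\|\cdot\|\le\sqrt d\,\nn\cdot$. This costs a factor of order at most $d^2$. So the cost is bounded by a polynomial in $r$ and $1/\omega$ in \emph{every} dimension.

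\medskip\noindent
\textbf{Finding 3.} Density also handles affine variance. The noise is bounded in terms of $\|\nabla F\|$, while a sign-like step gains only $\nn{\nabla F}$. Theorem~\ref{thm:dense} makes these comparable, so the gain absorbs the noise.

\medskip\noindent
\textbf{Finding 4.} For convex losses, the guarantee of Corollary~\ref{cor:batch} has a threshold at $d\asymp rT$. It holds when $Q\asymp rT/d$ is small and fails by a power of $Q$ when $Q$ is large. The failure can be severe. For $r=d\ge T$ and $\beta_1=\beta_2$, Theorem~\ref{thm:lower} gives an average gradient norm of at least $\sqrt{L\Delta}\,T^{-\delta}$, whereas gradient descent achieves $O(\sqrt{L\Delta/T})$.

\section{Proof Sketch}

A fixed vector fails to be dense with probability $e^{-\Omega(d)}$. It therefore suffices to approximate $\nabla F(\Ball_R)$ by $e^{cd}$ vectors with a small $c$. Any useful net of the ball itself is too large, so we count gradients directly.

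The key estimate concerns a standard Gaussian vector $\xi$:
\begin{equation}\label{eq:key}
\E\|\nabla F(x+s\xi)-\nabla F(x)\|^2\le3rL^2s^2\qquad\text{for every }x\text{ and }s>0.
\end{equation}
Smoothness alone would give $d$ in place of $3r$. The Poincar\'e inequality bounds the variance of $\nabla F(x+s\xi)$, but says nothing about its mean. For the mean we use that the vector field is a gradient. Gaussian smoothing changes $F$ uniformly by at most $rLs^2/2$, and two smooth functions that are uniformly close have close gradients.

By \eqref{eq:key}, each gradient value is nearly attained on a set of Gaussian measure at least $\frac14e^{-R^2/s^2}$. Well-separated values give disjoint sets. Hence, at scale $\eta$, the set $\nabla F(\Ball_R)$ has entropy $O(1+r(LR/\eta)^2)$, independently of $d$. For convex $F$ we follow the Gaussian perturbation by a proximal step. Its Jacobian is controlled by the trace of the Hessian, and the exponent improves from $2$ to $1$.

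For Adam, a coordinatewise inequality gives
\[
\gamma\ip{G}{u_t}\ge\ell\Big(\nn G-\|m_t-G\|-\Gamma\big\|\sqrt{v_t}+\epsilon-|G|\big\|\Big),
\qquad G=U^\top\nabla F(x_t).
\]
No denominator appears on the right, so $\epsilon=0$ causes no difficulty. Theorem~\ref{thm:dense} then replaces $\nn G$ by $\|G\|$. For generalized smoothness we apply the theorem to $\Delta\log(1+F/\Delta)$, whose gradient is parallel to $\nabla F$.

The loss in Theorem~\ref{thm:lower} is a straight valley with a gentle slope. In a random basis, the direction of the valley has nearly Gaussian entries. By \eqref{eq:Gamma}, all coordinates obey the same speed limit, so those in the Gaussian tail fall behind as Adam descends. The gradient concentrates on these few coordinates, and its Euclidean norm grows.

\section{Conclusion}

Gradient density holds in a generic basis when the Hessian has low effective rank, and in that setting it gives Adam the dimension-free complexity of SGD. Without the rank assumption, Adam can destroy density even on a convex loss. For nonconvex losses the uniform density theorem is sharp, but the threshold along Adam's actual trajectory remains open between $rT$ and $rT^2$.

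\begin{thebibliography}{99}\small
\bibitem{ACDFSW} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{BWAA} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem{DBBU} A.~D\'efossez, L.~Bottou, F.~Bach, N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{TMLR}, 2022.
\bibitem{Eldan} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 2018.
\bibitem{FLM} T.~Figiel, J.~Lindenstrauss, V.~Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 1977.
\bibitem{Jiang} W.~Jiang, D.~Yu, S.~Yang, W.~Yang, Z.~Li, L.~Zhang. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091.
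\bibitem{Jin} R.~Jin, D.~Cheng, L.~Chen, J.~Luo, H.~Zhou, Y.~Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.
\bibitem{Kashin} B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR}, 1977.
\bibitem{KB} D.~Kingma, J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{LT} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LRJ} Haochuan Li, A.~Rakhlin, A.~Jadbabaie. Convergence of Adam under relaxed assumptions. \emph{NeurIPS}, 2023.
\bibitem{LDL1} Huan Li, Y.~Dong, Z.~Lin. On the $O(\sqrt d/T^{1/4})$ convergence rate of RMSProp and its momentum extension measured by $\ell_1$ norm. arXiv:2402.00389.
\bibitem{LDL2} Huan Li, Y.~Dong, Z.~Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840.
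\bibitem{MeZO} S.~Malladi et al. Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.
\bibitem{Peng} H.~Peng, S.~Qin, Y.~Yu, F.~Jiang, H.~Wang, Z.~Lin. Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966.
\bibitem{RKK} S.~Reddi, S.~Kale, S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{ZO} Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
\bibitem{SBL} L.~Sagun, L.~Bottou, Y.~LeCun. Eigenvalues of the Hessian in deep learning: Singularity and beyond. arXiv:1611.07476.
\bibitem{SYKM} A.~T.~Suresh, F.~Yu, S.~Kumar, H.~B.~McMahan. Distributed mean estimation with limited communication. \emph{ICML}, 2017.
\bibitem{Tao} H.~Tao, D.~Yu, L.~Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615.
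\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wang} B.~Wang, J.~Fu, H.~Zhang, N.~Zheng, W.~Chen. Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. \emph{NeurIPS}, 2023.
\bibitem{WWB} R.~Ward, X.~Wu, L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. \emph{JMLR}, 2020.
\bibitem{Wen} K.~Wen, Z.~Li, J.~Wang, D.~Hall, P.~Liang, T.~Ma. Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective. arXiv:2410.05192.
\bibitem{XML} S.~Xie, M.~A.~Mohamadi, Z.~Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198.
\bibitem{YYFL} P.~Yue, L.~Yang, C.~Fang, Z.~Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.
\bibitem{Zhang} Y.~Zhang, B.~Li, C.~Chen, Z.-Q.~Luo, R.~Sun. Adam converges without any modification on update rules. arXiv:2603.02092.
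\end{thebibliography}

\newpage
\appendix
\begin{center}\large\textbf{Appendix}\end{center}

\noindent\textbf{Limitations.} The results hold in most bases. They do not certify the native basis of a given network, and a dense random rotation is expensive to apply. They show that Adam matches SGD, and do not explain its practical advantage, which depends on the basis \cite{XML}. The constants deteriorate as $\beta_1\to1$, and in Corollary~\ref{cor:batch} also as $\beta_2\to1$. Theorem~\ref{thm:lower} concerns the time average of the gradient norm and does not cover larger learning rates.

\medskip\noindent\textbf{Broader Impacts.} This work is mathematical, and we foresee no direct societal effect.

\section{Related Work}

\textbf{Convergence of Adam and sign descent.} Recent analyses of Adam under weak noise and smoothness assumptions include \cite{Zhang,Jin}. Guarantees in the $\ell_1$ norm for sign-like methods appear in \cite{BWAA,LDL1,LDL2,XML,Jiang,Tao}. Our use of large minibatches follows the signSGD analysis of \cite{BWAA}, and the sign-like view of Adam follows \cite{Peng}. The proof of Corollary~\ref{cor:single} adapts the predictable denominators of \cite{WWB,DBBU,LDL1}.

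\medskip\noindent
\textbf{Random bases and effective rank.} If all gradients lie in one fixed subspace, uniform density is the classical theorem on Euclidean sections of $\ell_1^d$ \cite{Kashin,FLM}. Theorem~\ref{thm:dense} is a nonlinear version in which no such subspace is given. Random rotations are also used to flatten vectors before quantization \cite{SYKM}, where the rotation is independent of the vector. Effective rank controls the cost of zeroth-order methods in \cite{YYFL,MeZO,ZO}, where the random directions are redrawn at each step. Here one rotation must serve all the gradients that it influences.

The Gaussian shift in Lemma~\ref{lem:entropy} is modeled on Talagrand's proof of the dual Sudakov inequality \cite{LT}. Its convex case borrows the Jacobian estimate of the Alexandrov--Bakelman--Pucci method. Lemma~\ref{lem:stable} uses Landau--Kolmogorov interpolation. The size of the set of gradients was studied as a complexity measure by Eldan \cite{Eldan}. The loss in Theorem~\ref{thm:lower} is a simple river valley in the spirit of \cite{Wen}.

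\section{Theoretical Analysis}

We use two standard facts. The Gaussian Poincar\'e inequality states that $\mathrm{Var}\,h(\xi)\le\E\|\nabla h(\xi)\|^2$ for Lipschitz $h$ and $\xi\sim N(0,I)$. Concentration on the sphere \cite[Theorem 5.1.4]{V} states that, for $1$-Lipschitz $h$ and uniform $\theta$,
\begin{equation}\label{eq:levy}
\mathbb P\big(|h(\theta)-\E h(\theta)|>\delta\big)\le2e^{-c_*\delta^2d},
\end{equation}
with $c_*>0$ absolute. Also, integrating Assumption B along a segment and then minimizing over $y$ gives
\begin{equation}\label{eq:descent}
F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\tfrac12L(x)\|y-x\|^2,\qquad
\|\nabla F(x)\|^2\le2L(x)\big(F(x)-\inf F\big).
\end{equation}
When we analyze Adam, we write all vectors in Adam's coordinates. There $G_t$ is the true gradient at $x_t$, $g_t$ is the stochastic gradient, and $e_t=g_t-G_t$.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:stable}
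Under the hypotheses of Theorem~\ref{thm:dense}, inequality \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
Let $F_s(x)=\E F(x+s\xi)$. Gaussian integration by parts gives
\[
\partial_sF_s(x)=s\,\E\,\mathrm{tr}\,\nabla^2F(x+s\xi).
\]
Hence $W=F_s-F$ satisfies $|W|\le rLs^2/2$ everywhere. Both $W$ and $-W$ are $2L$-smooth. Apply the second inequality of \eqref{eq:descent} to each, and average:
\[
\|\nabla F_s(x)-\nabla F(x)\|^2\le2L(\sup W-\inf W)\le2rL^2s^2 .
\]
Moreover $\|\nabla^2F\|_F^2\le\|\nabla^2F\|\,\|\nabla^2F\|_*\le rL^2$. The Poincar\'e inequality, applied to each coordinate of the gradient, gives
\[
\E\|\nabla F(x+s\xi)-\nabla F_s(x)\|^2\le rL^2s^2 .
\]
Since $\nabla F_s(x)=\E\nabla F(x+s\xi)$, the two bounds add up to \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:entropy}
Under the hypotheses of Theorem~\ref{thm:dense}, for every $\eta>0$ the set $\nabla F(\Ball_R)$ has an $\eta$-net of size at most $4\exp\big(24r(LR/\eta)^\alpha\big)$.
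\end{lemma}

\begin{proof}
Translate so that $x_1=0$, and put $K=12r(LR/\eta)^\alpha$. We will find one Gaussian measure $\nu=N(0,s^2I)$ and, for each $x\in\Ball_R$, a random point $y$ with law $\nu_x$, such that
\begin{equation}\label{eq:two}
\E\|\nabla F(y)-\nabla F(x)\|^2\le\eta^2/8,\qquad \mathrm{KL}(\nu_x\|\nu)\le K .
\end{equation}
This suffices. By Markov's inequality, the set $A_x=\{y:\|\nabla F(y)-\nabla F(x)\|\le\eta/2\}$ has $\nu_x(A_x)\ge1/2$. The data processing inequality gives
\[
K\ge\nu_x(A_x)\log\frac1{\nu(A_x)}-\log2,\qquad\text{so}\qquad\nu(A_x)\ge\tfrac14e^{-2K}.
\]
Gradients at mutual distance greater than $\eta$ have disjoint sets $A_x$. A maximal such family thus has at most $4e^{2K}$ members, and it is an $\eta$-net.

\emph{General case.} Take $s^2=\eta^2/(24rL^2)$ and $y=x+s\xi$. Lemma~\ref{lem:stable} gives the first part of \eqref{eq:two}. The divergence is $\|x\|^2/(2s^2)\le K$.

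\emph{Convex case.} Put $M=rL$, $n=\sqrt8\,MR/\eta$, $\lambda=M/n$ and $s^2=R^2/n$. The function
\[
W(y)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}
\]
is convex and nonnegative, and it vanishes at $x$. Let $z=x+s\xi$, and let $y$ minimize $W(y)+\frac\lambda2\|y-z\|^2$. Then
\[
z=\Phi(y):=y+\nabla W(y)/\lambda\qquad\text{and}\qquad\tfrac\lambda2\|y-z\|^2\le W(z).
\]
The integration by parts in Lemma~\ref{lem:stable} gives $\E W(z)\le Ms^2/2$. Therefore $\E\|y-z\|^2\le ns^2=R^2$, and
\[
\E\|\nabla F(y)-\nabla F(x)\|^2=\lambda^2\E\|y-z\|^2\le M^2R^2/n^2=\eta^2/8 .
\]
The map $\Phi$ is the gradient of a $1$-strongly convex $C^2$ function, so it is a $C^1$ diffeomorphism that does not decrease distances. It fixes $x$, hence $\|y-x\|\le\|z-x\|$. Also $\log\det D\Phi\le\mathrm{tr}\,\nabla^2F/\lambda\le n$. The change of variables formula gives
\[
\mathrm{KL}(\nu_x\|\nu)=\E\log\det D\Phi(y)+\frac{\E\big[\|y\|^2-\|z-x\|^2\big]}{2s^2}
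\le n+\frac{R^2+2\E\ip x{y-x}}{2s^2}.
\]
Finally, $\E\ip x{y-x}=\E\ip x{y-z}\le R^2$. So the divergence is at most $5n/2\le K$.
\end{proof}

\begin{lemma}\label{lem:log}
Under Assumptions A, B and D, the function $\tilde F=\Delta\log(1+F/\Delta)$ is $3\bar L$-smooth and satisfies $\|\nabla^2\tilde F\|_*\le3r\bar L$.
\end{lemma}

\begin{proof}
Fix $x$, and write $k=1+F(x)/\Delta$ and $G=\nabla F(x)$. We claim that $L(x)\le k\bar L$. Otherwise $L(x)=z\bar L$ with $z>k\ge1$, and \eqref{eq:descent} gives $\|G\|^2\le2z^2\bar L\Delta$. Then
\[
L(x)\le L_0+z^qL_1(2\bar L\Delta)^{q/2}<z\bar L,
\]
a contradiction. The claim and \eqref{eq:descent} give $\|G\|^2\le2k^2\bar L\Delta$. Now
\[
\nabla^2\tilde F(x)=\frac{\nabla^2F(x)}k-\frac{GG^\top}{k^2\Delta}
\]
has operator norm at most $3\bar L$ and nuclear norm at most $(r+2)\bar L\le3r\bar L$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let Assumption B hold and let $0\le\beta_1<\sqrt{\beta_2}<1$. There is $K_\beta\ge1$, depending only on $\beta_1,\beta_2$, such that in every basis, on every sample path and for all $n$,
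\[
F(x_{n+1})+\ell\sum_{t=1}^n\nn{G_t}\le F(x_1)+K_\beta\ell\Big(\|G_1\|+\sum_{t=1}^n\big(\ell L(x_t)+\|e_t\|+\sqrt d\,\epsilon\big)\Big).
\]
\end{lemma}

\begin{proof}
In one coordinate, write $D=\sqrt v+\epsilon$, so that $m=Du$. By \eqref{eq:Gamma},
\[
Gu=\mathrm{sign}(G)\big(m+(|G|-D)u\big)\ge|G|-|m-G|-\Gamma\big|D-|G|\big| .
\]
Sum over the coordinates and use \eqref{eq:descent}:
\begin{equation}\label{eq:onestep}
F(x_{t+1})-F(x_t)+\ell\nn{G_t}\le
\ell\|m_t-G_t\|+\ell\Gamma\big\|\sqrt{v_t}-|G_t|\big\|+\ell\Gamma\sqrt d\,\epsilon+\tfrac12\Gamma^2\ell^2L(x_t).
\end{equation}
The vector $m_t$ is the mean of $0,g_1,\dots,g_t$ with weights $\beta_1^t$ and $(1-\beta_1)\beta_1^{t-i}$. Likewise $\sqrt{v_t}$ is their coordinatewise root mean square with the corresponding weights for $\beta_2$. Put $\rho=\sqrt{\beta_2}>\beta_1$. By the triangle inequality for these averages, both $\|m_t-G_t\|$ and $\|\sqrt{v_t}-|G_t|\|$ are at most
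\[
\rho^t\|G_t\|+\sum_{i=1}^t\rho^{t-i}\|g_i-G_t\| .
\]
Assumption B at $x_t$, together with \eqref{eq:Gamma}, gives
\[
\|g_i-G_t\|\le\|e_i\|+(t-i)\Gamma\ell L(x_t),\qquad\|G_t\|\le\|G_1\|+t\Gamma\ell L(x_t).
\]
Insert these bounds in \eqref{eq:onestep} and sum over $t$, using $\sum_{k\ge0}(k+1)\rho^k<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}

Choose $\eta$ so that $24r(LR/\eta)^\alpha=c_*\delta^2d/2$. Take the net of Lemma~\ref{lem:entropy}, which does not depend on $U$. For each $g$ in the net, $U^\top g$ has the law of $\|g\|\theta$, and $\nn\cdot$ is $1$-Lipschitz. By \eqref{eq:levy} and a union bound, with probability at least $1-8e^{-c_*\delta^2d/2}$ every $g$ in the net satisfies
\[
\big|\nn{U^\top g}-\kappa_d\|g\|\big|\le\delta\|g\| .
\]
Each $\nabla F(x)$ with $x\in\Ball_R$ is within $\eta$ of such a $g$. It therefore satisfies the same inequality with an extra $3\eta$ on the right. This is \eqref{eq:dense}. For \eqref{eq:dense2}, take $\delta=1/4$ and use $\sqrt{2/\pi}>3/4$. \qed

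\subsection{Proof of Proposition~\ref{prop:sharp}}

For $\alpha=1$, take $F(x)=\frac{rL}{2d}\|x-x_1\|^2$, and let $x-x_1$ be $R$ times the first column of $U$.

For $\alpha=2$, let $a_1,\dots,a_N$ be a $\delta$-net of the unit sphere with $N\le(3/\delta)^d$. Put $\rho=\delta R/6$ and $h=\rho\sqrt{r/d}\le\rho$. By comparing volumes, a maximal $2\rho$-separated subset of $\Ball_R$ has at least $(R/2\rho)^d\ge N$ points. Choose $N$ of them, $y_1,\dots,y_N$. Fix a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Define
\[
F(x)=cLh^2\sum_{i=1}^N\sin\Big(\frac{\ip{a_i}{x-y_i}}h\Big)\,\chi\Big(\frac{\|x-y_i\|^2}{\rho^2}\Big).
\]
The summands have disjoint supports. On the $i$th support, the Hessian is a sum of two matrices. The first has range in $\mathrm{span}(a_i,x-y_i)$ and norm $O(cL)$. The second is a multiple of the identity, with norm $O(cLh^2/\rho^2)=O(cLr/d)$. So for a small absolute $c$, the operator norm is at most $L$ and the nuclear norm is at most $rL$.

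Given $U$, choose $a_i$ within $\delta$ of its first column. Then $\nabla F(y_i)=cLh\,a_i$ and $\nn{U^\top a_i}\le d^{-1/2}+\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:batch}}

Take $c_\beta=1/(8K_\beta)$. The parameters satisfy $\Delta\le\ell\omega T\le2\Delta$. By \eqref{eq:Gamma}, the iterates stay in $\Ball_R$ with $R=2\Gamma\Delta/\omega$.

Apply \eqref{eq:dense2} to $\tilde F$ from Lemma~\ref{lem:log}, or to $F$ itself when $\alpha=1$. If $C_\beta$ is large enough, \eqref{eq:threshold} makes the error term at most $\omega$. Recall that $\nabla F=(1+F/\Delta)\nabla\tilde F$. So, outside a set of bases of measure at most $8e^{-cd}$, every sample path satisfies
\begin{equation}\label{eq:traj}
\nn{G_t}\ge\tfrac12\|G_t\|-\omega\big(1+F(x_t)/\Delta\big)\qquad(t\le T).
\end{equation}
Fix such a basis. Since $q\le1$ and $p\le2$, the choices of $\gamma$ and $b$ give
\[
\ell L(x_t)\le c_\beta\max\{\omega,\|G_t\|\},\qquad
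\E\big[\|e_t\|\,\big|\,x_t\big]\le c_\beta\max\{\omega,\|G_t\|\}.
\]
By \eqref{eq:descent}, $\|G_1\|^2\le2L_\omega\Delta\max\{1,\|G_1\|/\omega\}$. Together with $\omega^2\le L_\omega\Delta$, this gives $\|G_1\|\le2L_\omega\Delta/\omega$, and so $K_\beta\ell\|G_1\|\le\Delta/4$.

Insert these bounds and \eqref{eq:traj} in Lemma~\ref{lem:sign}. For $n\le T$ and $K'=2K_\beta+4$,
\[
\E F(x_{n+1})+\frac\ell4\sum_{t=1}^n\E\|G_t\|\le K'\Delta+\frac2T\sum_{t=1}^n\E F(x_t).
\]
Induction gives $\E F(x_t)\le(1+2/T)^{t-1}K'\Delta\le8K'\Delta$. Taking $n=T$, we conclude that
\[
\frac1T\sum_{t=1}^T\E\|G_t\|\le\frac{68K'\Delta}{\ell T}\le68K'\omega .\tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:single}}

In this proof $C$ may depend on $\beta_1$. Put $\eta=\Delta/(S\Lambda)$, so that $\gamma=\eta/\sqrt{dT}$. Given $U$, the noise in coordinate $j$ has conditional variance at most $\sigma_j^2=(U^\top\Sigma U)_{jj}$, and $\sum_j\sigma_j^2=\sigma^2$. Define
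\[
D_t=\sqrt{v_t}+\epsilon,\qquad h_t=\frac{|g_t|}{D_t},\qquad H_j=\sum_{t\le T}h_{t,j}^2,\qquad H=\sum_jH_j,\qquad K=\max_{t\le T}\frac{\E\|G_t\|^2}{S^2}.
\]
Since $\beta_2^T\ge1/4$, we have $D_t\ge D_s/2$ for $s\le t\le T$. Hence $|u_t|\le2(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}h_s$. As $h_s\le\sqrt T$, this gives
\begin{equation}\label{eq:u}
\sum_{t\le T}\|u_t\|^2\le4H,\qquad\|u_t\|\le2\sqrt{dT}.
\end{equation}
In particular $K$ is finite.

\medskip\noindent\emph{Step 1: the size of the updates.}
In coordinate $j$, let $V_t=T^{-1}\sum_{s\le t}g_{s,j}^2\le4v_{t,j}$. Then
\[
H_j\le4T\sum_{t\le T}\frac{V_t-V_{t-1}}{V_t+\epsilon^2}\le4T\Big(1+\log\frac{V_T+\epsilon^2}{V_1+\epsilon^2}\Big).
\]
The first sample is independent of $U$. So $\sqrt d\,g_{1,j}=\|g_1\|Z_j$, where $Z_j$ is a coordinate of a uniform point on the sphere of radius $\sqrt d$. Put $Z_j=1$ if $g_1=0$. For $d\ge2$, such a coordinate has density bounded by an absolute constant on $[-1,1]$. Therefore $\E\log_+^2(Z_j^{-2})\le C$. Since $d\epsilon^2\le S^2$,
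\[
\frac{V_T+\epsilon^2}{V_1+\epsilon^2}\le\Big(1+\frac{dV_T}{S^2}\Big)\cdot\frac{S^2}{d\epsilon^2+\|g_1\|^2/T}\cdot\max\{1,Z_j^{-2}\}.
\]
The expected sum of $V_T$ over the coordinates is at most $(1+K)S^2$, and $\|g_1\|$ is independent of $U$. Using $\log(1+x)\le\sqrt x$, we obtain
\[
\E\sum_j\big(\E[H_j\mid U]\big)^2\le CT^2d\,(\Lambda^2+K).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:H}
\E H\le CTd\,(\Lambda+\sqrt K),\qquad\E\sum_j\sigma_jH_j\le C\sigma T\sqrt d\,(\Lambda+\sqrt K).
\end{equation}

\noindent\emph{Step 2: descent.}
Condition on $U$. Fix $s\le t$ and a coordinate $j$, whose index we suppress. Put $k=t-s$ and $w=1-\beta_2^{k+1}\le(k+1)/T$. The weights $\pi_i=(1-\beta_2)\beta_2^{t-i}/w$, for $s\le i\le t$, sum to one. Define
\[
\tilde D_{s,t}=\big(\beta_2^{k+1}v_{s-1}+w(G_s^2+\sigma_j^2)\big)^{1/2}+\epsilon,\quad
X=\Big(\sum_i\pi_ie_i^2\Big)^{1/2},\quad
Y=\Big(\sum_i\pi_i(G_i-G_s)^2\Big)^{1/2}.
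\]
The quantity $\tilde D=\tilde D_{s,t}$ is known before the $s$th sample. Since $v_t=\beta_2^{k+1}v_{s-1}+w\sum_i\pi_ig_i^2$, the triangle inequality gives $|D_t-\tilde D|\le\sqrt w\,(X+Y+\sigma_j)$. Both $\sqrt w\,|G_s|$ and $\sqrt w\,\sigma_j$ are at most $\tilde D$. By the AM--GM inequality,
\[
\Big|\frac{G_sg_s}{D_t}-\frac{G_sg_s}{\tilde D}\Big|
\le\frac{2h_s|G_s|\sqrt w\,(X+Y+\sigma_j)}{\tilde D}
\le2h_sY+\frac{G_s^2}{\tilde D}\cdot\frac{(X+\sigma_j)^2}{8\sigma_j^2}+8\sqrt w\,\sigma_jh_s^2 .
\]
If $\sigma_j=0$, then $X=0$ almost surely and the last two terms are absent. Given the past before step $s$, the mean of $g_s$ is $G_s$, and the mean of $(X+\sigma_j)^2$ is at most $4\sigma_j^2$. Hence
\begin{equation}\label{eq:pair}
\E\frac{G_tg_s}{D_t}\ge\E\Big[\frac{G_s^2}{2\tilde D_{s,t}}-8\sqrt w\,\sigma_jh_s^2-2h_s\big(Y+|G_t-G_s|\big)\Big].
\end{equation}
As vectors over $j$, both $Y$ and $G_t-G_s$ have norm at most $L\gamma\sum_{i=s}^{t-1}\|u_i\|$. So the last term of \eqref{eq:pair}, summed over $j$, has size at most $2L\gamma\sum_{i=s}^{t-1}(\|h_s\|^2+\|u_i\|^2)$.

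Multiply \eqref{eq:pair} by $(1-\beta_1)\beta_1^{t-s}$, sum over $j$ and $s\le t\le n$, and average over $U$. The left side becomes $\sum_{t\le n}\E\ip{G_t}{u_t}$. Among the positive terms on the right, keep those with $s=t$. Then \eqref{eq:descent}, \eqref{eq:u} and \eqref{eq:H} give
\begin{align*}
\E F(x_{n+1})+\frac{\gamma(1-\beta_1)}2\sum_{t\le n}\sum_j\E\frac{G_{t,j}^2}{\tilde D_{t,t,j}}
&\le\Delta+CL\gamma^2\E H+\frac{C\gamma}{\sqrt T}\E\sum_j\sigma_jH_j\\
&\le\Delta+C(L\eta^2+\sigma\eta)(\Lambda+\sqrt K)\le C\Delta(1+\sqrt K).
\end{align*}
The last step uses $L\eta^2\le\Delta/\Lambda$ and $\sigma\eta\le\Delta/\Lambda$. Since $\|G_t\|^2\le2LF(x_t)$, we get $K\le C(1+\sqrt K)$, and so $K\le C$. It follows that $\E\sum_j\tilde D_{t,t,j}\le C\sqrt d\,S$. By Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\Big(\frac1T\sum_{t\le T}\E\nn{G_t}\Big)^2\le\frac1{dT^2}\cdot\frac{C\Delta}\gamma\cdot T\sqrt d\,S=\frac{CS^2\Lambda}{\sqrt T}.
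\end{equation}

\noindent\emph{Step 3: passing to the Euclidean norm.}
Let $\rho=\max_{t\le T}\|x_t-x_1\|$ and $R_0=\Delta\sqrt T/S$. By \eqref{eq:u} and \eqref{eq:H}, we have $\E\rho\le2\gamma\sqrt{T\,\E H}\le CR_0$, and always $\rho\le2\sqrt T R_0$. Apply \eqref{eq:dense2} at the radii $iR_0$ for $1\le i\le\lceil2\sqrt T\rceil$. Outside an event of probability at most $24\sqrt Te^{-cd}$,
\[
\|G_t\|\le2\nn{G_t}+CL(\rho+R_0)(r/d)^{1/\alpha}\qquad(t\le T).
\]
Now $LR_0\le S\sqrt T$ and $(r/d)^{1/\alpha}\le T^{-3/4}$. So the last term has mean at most $CST^{-1/4}$. The exceptional event contributes at most $S\sqrt K\,(24\sqrt Te^{-cd})^{1/2}$ to $\E\|G_t\|$. This is also at most $CST^{-1/4}$, because $d\ge T^{3/4}$. Together with \eqref{eq:l1}, this proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $0<\vartheta<1/10$ so small that
\[
\kappa:=\frac{(1-\vartheta)^3(1-6\vartheta)^2}{2\Gamma^2}>\frac1{2\Gamma^2}-\delta .
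\]
Note that $\kappa<1/2$. In this proof $c$ may depend on $\beta_1,\beta_2,\delta$. Take $x_1=0$ and put
\[
\lambda=\frac{\vartheta rL}{2d},\qquad R=\Gamma\ell T,\qquad P=\frac{\lambda R^2}\Delta,\qquad A=\frac1T\sum_{t\le T}\|G_t\| .
\]
Then $\lambda\Delta=\vartheta\omega^2Q/2$. Since $R\le2\Gamma\Delta/\omega$, we have $P\le\Gamma^2Q\le\Gamma^2\min\{d,T\}$. We will prove
\begin{equation}\label{eq:goal}
A\ge c\sqrt{\lambda\Delta}\,\max\{1,P\}^{\kappa-1/2}.
\end{equation}
This gives $A\ge c\,\omega Q^\kappa$, which implies the theorem for large $Q_0$.

\medskip\noindent\emph{The loss.}
Let $Z\ge\sqrt{\Delta/\lambda}$, to be chosen below, and put $\mu=\Delta/(2Z)$. Let $\varphi$ be a convex $C^2$ function with $\varphi'=-\mu$ on $(-\infty,Z]$, with $\varphi=0$ on $[2Z,\infty)$, and with $\varphi''\le2\mu/Z\le\lambda$. For a fixed unit vector $a$, define
\[
F(x)=\frac\lambda2\big\|x-\ip ax\,a\big\|^2+\varphi(\ip ax).
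\]
Then $\inf F=0$, $F(0)\le\Delta$ and $0\preceq\nabla^2F\preceq\lambda I$. So $F$ satisfies all the assumptions, and it is even $\lambda$-smooth.

Let $P_0$ be a large constant. If $P<P_0$, take $Z=\sqrt{P_0\Delta/\lambda}\ge R$. Then $\ip a{x_t}\le Z$ and $\|G_t\|\ge\mu$ for all $t\le T$, which gives \eqref{eq:goal}. From now on let $P\ge P_0$, and put
\[
s=(1-\vartheta)\sqrt{2\log P},\qquad Z=\frac{2R}s,\qquad\tau=\frac{(1-6\vartheta)s}\Gamma .
\]
This $Z$ is admissible because $s^2\le4P$.

\medskip\noindent\emph{The basis.}
In Adam's coordinates, $a$ has the law of $\xi/\|\xi\|$. If $P_0$ is large, then with probability at least $1-\delta$,
\begin{equation}\label{eq:tails}
\#\{j:\sqrt d\,|a_j|\ge s\}\ge\frac d{\vartheta^4P},\qquad
\sum_{j:\sqrt d\,|a_j|>\tau}a_j^2\le e^{-(1-\vartheta)\tau^2/2}=P^{-2\kappa}.
\end{equation}
To see this, recall that $d\ge P/\Gamma^2$. So $\big|\|\xi\|^2/d-1\big|\le\vartheta/2$ with probability tending to one as $P\to\infty$.

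For the first bound, each event $|\xi_j|\ge(1+\vartheta/2)s$ has probability at least $P^{-1+\vartheta/2}$ for large $P$. The number of these events is binomial, with mean at least $dP^{-1+\vartheta/2}\to\infty$, and Chebyshev's inequality applies. The second bound follows from Markov's inequality and
\[
\E\big[\xi_j^2\,\mathbf 1\{\xi_j^2>(1-\vartheta/2)\tau^2\}\big]=e^{-(1-\vartheta/2-o(1))\tau^2/2}.
\]
Fix a basis that satisfies \eqref{eq:tails}.

\medskip\noindent\emph{The speed limit.}
We may assume $A\le\sqrt{\lambda\Delta}$, since otherwise \eqref{eq:goal} holds. Call $t\le T$ \emph{good} if $\|G_t\|\le\sqrt{\lambda\Delta}/\vartheta$. At least $(1-\vartheta)T$ times are good. Write $y_t=\ip a{x_t}$. By \eqref{eq:Gamma}, $\|x_t\|_\infty\le R/\sqrt d$. At a good time, the first part of \eqref{eq:tails} therefore gives
\[
\frac{(s|y_t|-R)_+}{\vartheta^2\sqrt P}\le\|x_t-y_ta\|\le\frac{\|G_t\|}\lambda\le\frac R{\vartheta\sqrt P}.
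\]
Thus $|y_t|\le(1+\vartheta)R/s\le Z$. It follows that, at every good time,
\[
\ip a{G_t}=-\mu,\qquad F(x_1)-F(x_t)\le(1+\vartheta)\mu R/s .
\]
Let $n$ be the last good time. Lemma~\ref{lem:sign}, with smoothness constant $\lambda$ and $\|G_1\|=\mu$, gives
\begin{equation}\label{eq:small}
\sum_{t<n}\nn{G_t}\le\frac{(1+\vartheta)\mu\Gamma T}s+K_\beta(\mu+\lambda\ell T)\le\frac{(1+2\vartheta)\mu\Gamma T}s .
\end{equation}
For the last step, each error term is at most $\vartheta\mu\Gamma T/(2s)=\vartheta\Delta/(8\ell)$. For $K_\beta\mu$, this holds because $T\ge P/\Gamma^2$ is much larger than $s$. For $K_\beta\lambda\ell T$, it holds because $L\ell^2T\le2c_\beta\Delta$, $\lambda\le\vartheta L/2$ and $c_\beta=1/(8K_\beta)$.

\medskip\noindent\emph{The gradient concentrates on the tail.}
Split the coordinates according to whether $\sqrt d\,|a_j|$ exceeds $\tau$. At a good time, the second part of \eqref{eq:tails} gives
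\[
\mu=|\ip a{G_t}|\le\tau\nn{G_t}+P^{-\kappa}\|G_t\| .
\]
There are at least $(1-\vartheta)T-1\ge(1-2\vartheta)T$ good times before $n$. Sum over them and use \eqref{eq:small}:
\[
(1-2\vartheta)\mu T\le(1-6\vartheta)(1+2\vartheta)\mu T+P^{-\kappa}AT .
\]
Hence $A\ge2\vartheta\mu P^\kappa$. Finally, $\mu=\Delta s/(4R)\ge\frac14\sqrt{\lambda\Delta/P}$, which proves \eqref{eq:goal}. \qed

\end{document}
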